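# Risk Minimization under Multifractal Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation error of a portfolio of $N$ assets optimized on $T$ days of returns whose common volatility is multifractal, with intermittency $\lambda^2$. A phase transition occurs long before $N$ is comparable to $T$. For $N=T^a$ with $0<a<1$, the out-of-sample variance divided by its optimal value tends to $1+2\big(\lambda/\sqrt{2(1-a)}-\alpha\big)_+$. The index $\alpha$ equals $1$ for absolute deviation and expected shortfall, $1/2$ for the variance and $0$ for max-loss. Absolute deviation and expected shortfall are optimal in a wide class of convex risk measures, which reverses the ranking known at constant volatility. At fixed $N/T$ the error grows like $\sqrt{\log T}$, with a prefactor that depends only on whether the risk measure is one-sided or two-sided. The feasibility boundary of expected shortfall at level $\beta$ tends to $N/T=\beta/2$. All the results are proved.

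## I. Introduction

A portfolio that minimizes an empirical risk partly fits the noise of the sample. The damage is measured by the ratio $q\ge1$ of its true risk to the smallest true risk available. For Gaussian returns, $q$ is a function of $N/T$ which diverges at a critical ratio. The variance is then less noisy than absolute deviation (AD), expected shortfall (ES) and max-loss [1–4].

Ciliberti and Mézard [1] brought volatility clustering into this picture. They inserted sequences drawn from the multifractal model of ref. [5] into their replica equations for ES, and found numerically that the critical ratio moves. In that model, however, the variance of the log-volatility over the sample grows like $\lambda^2\log T$. A longer history also contains more extreme days, so it is not clear that $N/T$ is the right control parameter. How many assets can a multifractal history support, and which risk measure supports the most?

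The closest results that we know keep the law of the volatility fixed. El Karoui [6] treats the variance for elliptical returns at fixed $N/T$. Adomaityte et al. [7] give replica formulas for regression with heavy-tailed elliptical data in the same limit. At fixed $N$, Zhou and Yuan [8] show that a spectral risk measure can be more efficient than the variance, and Fonseca [9] relates the minimum-variance error to a volatility-weighted effective sample size. None of these covers the multifractal limit.

We show that the control parameter is $a=\log N/\log T$, and that

$$
q^2\longrightarrow 1+2\Big(\frac1\kappa-\alpha\Big)_+,\qquad \kappa=\frac{\sqrt{2(1-a)}}{\lambda}. \tag{1}
$$

The market enters only through $\kappa$, and the risk measure only through a scaling index $\alpha\in[0,1]$. For the variance, (1) is an analogue of the "tempered overfitting" found by Mallinar et al. [10] in kernel regression with a power-law spectrum. Our main new tool is a transport of optimal solutions along the volatility axis. It requires no saddle-point equations, and it treats all the risk measures at once.

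Section II defines the model and the class of risk measures. Section III reduces the problem to a single time series and describes the transport. Section IV proves (1), and Section V treats fixed $N/T$. Section VI discusses the scope of the results.

## II. The general setting

The returns on day $\tau$ are $\sigma_\tau\Sigma^{1/2}g^{(\tau)}$. Here $\Sigma$ is positive definite, and the $g^{(\tau)}\in\mathbb R^N$ are independent standard normal vectors, independent of $\sigma$. As in [1,5], $\sigma_\tau=e^{\xi_\tau}$, where $\xi$ is Gaussian with constant mean and

$$
\operatorname{Cov}(\xi_\tau,\xi_{\tau'})=\lambda^2\log\frac{T_{\rm cut}}{1+|\tau-\tau'|},\qquad T_{\rm cut}\ge T,\quad\lambda>0 .
$$

Changing the mean, or raising $T_{\rm cut}$ above $T$, multiplies all the $\sigma_\tau$ by a common factor. This does not affect the optimal portfolio, so we take $\xi$ centred and $T_{\rm cut}=T$. We write

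$$L=\log T,\qquad \Lambda=\lambda\sqrt L .$$

Throughout, $N\le T$ and $\log N/\log T\to a\in(0,1]$. Limits are in probability, and "w.h.p." means with probability tending to one. The standard normal density is $\varphi$ and its upper tail is $H$.

Portfolios satisfy $\sum_iw_i=N$. If $w^{(0)}$ minimizes $w^\top\Sigma w$ and $w^*$ minimizes the empirical risk, then $q^2=w^{*\top}\Sigma w^*/w^{(0)\top}\Sigma w^{(0)}$. The quantity $q$ is the one plotted as $q_K$ in [1].

The vector $\Sigma^{1/2}(w-w^{(0)})$ is orthogonal to $\Sigma^{1/2}w^{(0)}$. In suitable coordinates $v\in\mathbb R^{N-1}$, the problem for a risk measure $R$ is therefore

$$
\min_v\ R\big(\sigma(g+Gv)\big),\qquad q^2=1+|v|^2 . \tag{2}
$$

Here $g\in\mathbb R^T$ and the $T\times(N-1)$ matrix $G$ have independent standard normal entries, and products of vectors are entrywise.

We identify $z\in\mathbb R^T$ with a random variable having its empirical law. A *gauge* is a functional $J\not\equiv0$ of finitely valued random variables that is law-invariant, convex and positively homogeneous, and satisfies $J(tZ)\le J(Z)$ for every such variable $t$ with values in $[0,1]$.

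A convex, positively homogeneous $R$ is *admissible* if there are a gauge $J$ and constants $C$ and $\delta\in(0,1]$, independent of $T$, such that

$$
|R(z)-J(z)|\le C z^*_\delta , \tag{3}
$$

where $z^*_\delta$ is the $\lceil\delta T\rceil$-th largest of the $|z_\tau|$.

For $0<\theta\le1$, let $Z_\theta$ equal $Z$ with probability $\theta$ and $0$ otherwise, independently of $Z$. We say that $J$ has *index* $\alpha$ if, for each $\theta$,

$$J(Z_\theta)=(\theta^\alpha+o(1))J(Z)\quad\text{uniformly as }P(Z\ne0)\to0 .$$

This is a sharp version of the dilation indices of Boyd [11]. There are two main families of examples.

* The norms $\|Z\|_p$ and $\|Z_+\|_p$ are gauges of index $1/p$, and we may take $R=J$ and $\delta=1$. They include AD, variance and semivariance.
* Let $R(z)=\int_0^1z^\downarrow(u)\,d\omega(u)$, where $z^\downarrow$ is the decreasing rearrangement, and $\omega$ is concave with $\omega(0)=0$ and $\omega=1$ on $[1-\delta,1]$. Take $J(Z)=R(Z_+)=\int_0^\infty\omega(P(Z>s))\,ds$. The two differ only through negative entries having at least $\delta T$ entries at or below them, so (3) holds. The index is $\alpha$ if $\omega$ is regularly varying at $0$ with index $\alpha$. ES at level $\beta\in(0,1)$ has $\alpha=1$ and $\delta=\beta$. Max-loss is the limiting case $\alpha=0$, $\delta=1$.

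We shall use three properties of gauges.

**(P1)** Averaging the entries of $z$ within groups does not increase $J$. This follows from convexity and law invariance.

**(P2)** $\theta J(Z)\le J(Z_\theta)\le J(Z)$. For rational $\theta$, the variable $\theta Z$ is an average of copies of $Z_\theta$. Monotonicity in $\theta$ covers the other values.

**(P3)** Fix $\theta>0$, and suppose $P(\pm Z'>s)\le\theta P(\pm Z>s)$ for all $s>0$ and both signs. Then $J(Z')\le\max(1,\theta)J(Z)$. If $J$ has index $\alpha$ and $P(Z\neq0)\to0$, then $J(Z')\le(\theta^\alpha+o(1))J(Z)$.

To prove (P3) for $\theta=1$, couple the variables by their quantiles, which gives $Z'=tZ$ with $0\le t\le1$. For $\theta<1$, compare $Z'$ with $Z_\theta$. For $\theta>1$, compare $Z'_{1/\theta}$ with $Z$.

## III. Gaussian analysis: a single time series

### A. The reduced problem

Put $\zeta=\sigma g$ and define

$$
F(m)=\min_{|p-g|^2\le m}J(\sigma p)=\min\Big\{J(t\zeta):\ t\in[0,1]^T,\ \sum_\tau c_\tau\le m\Big\},\qquad c_\tau=(1-t_\tau)^2g_\tau^2 . \tag{4}
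$$

The two minima agree, because clipping $p_\tau$ to the segment between $0$ and $g_\tau$ increases neither $J$ nor the distance. We call $c_\tau$ the *cost* of day $\tau$ and $m$ the *budget*.

The next lemma says that the error is found by minimizing $qF(N(1-q^{-2}))$.

**Lemma 1.** Let $s_0\ne s_1$ lie in $[c_0,L]$ for a constant $c_0>0$, and set $q_i^2=1+s_i^2$ and $m_i=Ns_i^2/q_i^2$. Let $\sigma^*$ be the $\lceil\delta'T\rceil$-th largest volatility, for some $0<\delta'<\delta$. Assume that

* (a) $F(m_i\pm2N^{3/4})/F(m_i)\to1$ for $i=0,1$;
* (b) $q_1F(m_1)\ge(1+\varepsilon)q_0F(m_0)$ w.h.p., for some $\varepsilon>0$;
* (c) $L\sigma^*=o(F(m_0))$.

Then the following holds w.h.p. If $s_1>s_0$, problem (2) has minimizers, and they all satisfy $|v|<s_1$. If $s_1<s_0$, no minimizer satisfies $|v|\le s_1$.

*Proof.* We use the Gaussian min-max theorem [12]. For compact $S,U$, continuous $\Psi$ and independent standard normal $G,g',g''$, let

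$$
M=\min_{v\in S}\max_{u\in U}\,[u\cdot Gv+\Psi(v,u)],\qquad M'=\min_{v\in S}\max_{u\in U}\,\big[|v|\,u\cdot g'+|u|\,v\cdot g''+\Psi(v,u)\big].
$$

Then $P(M<c)\le2P(M'\le c)$ for every $c$. If $S,U$ are convex and $\Psi$ is convex–concave, then also $P(M>c)\le2P(M'\ge c)$.

Condition on $\sigma$ and $g$, and let $\mathcal K=\{p:J(\sigma p)\le1\}$. Take for $U$ the unit ball, and $\Psi=u\cdot g-\sup_{p\in e\mathcal K}u\cdot p$. (Intersect $\mathcal K$ with a large ball to make $\Psi$ continuous, then let the radius grow.) For $S$ a ball or a sphere centred at $0$, this gives

$$
M=\min_{v\in S}\operatorname{dist}(g+Gv,e\mathcal K),\qquad M'=\min_{v\in S}f_e(|v|)_+,\qquad f_e(s)=\operatorname{dist}(g+sg',e\mathcal K)-s|g''| . \tag{5}
$$

Let $Y_i$ be a conditional median of $F(m_i)$ given $\sigma$. Moving $g$ by a distance $d$ is compensated by adding $d$ to $\sqrt m$. Gaussian concentration therefore gives $F(m_i+N^{3/4})\le Y_i\le F(m_i-N^{3/4})$ w.h.p. By (a), $F(m_i\pm2N^{3/4})=(1+o(1))Y_i$.

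Put $e=(1+\varepsilon/3)q_0Y_0$ and $e'=(1+\varepsilon/2)q_0Y_0$. The vector $(g+s_ig')/q_i$ is standard normal and independent of $\sigma$. Hence, using (b), w.h.p.

$$
\operatorname{dist}(g+s_0g',e\mathcal K)\le q_0\sqrt{m_0-2N^{3/4}},\qquad \operatorname{dist}(g+s_1g',e'\mathcal K)\ge q_1\sqrt{m_1+2N^{3/4}} .
$$

Since $q_i\sqrt{m_i}=s_i\sqrt N$ and $|g''|=\sqrt N+O(1)$, we obtain

$$f_{e'}(s_0)\le f_e(s_0)<0,\qquad f_{e'}(s_1)>1 .$$

The function $f_{e'}$ is convex, so when $s_1<s_0$ it exceeds $1$ on all of $[0,s_1]$.

Let $S_1$ be the sphere of radius $s_1$ if $s_1>s_0$, and the ball of radius $s_1$ otherwise. By (5), w.h.p. some $v_0$ with $|v_0|\le s_0$ has $J(\sigma(g+Gv_0))\le e$, while $J(\sigma(g+Gv))>e'$ throughout $S_1$.

Finally, w.h.p. $|g+Gv|=O(L\sqrt T)$ uniformly for $|v|\le L$. So at most $(\delta-\delta')T/2$ entries of $g+Gv$ exceed a large multiple of $L$ in modulus. By (3) and (c), $|R-J|=O(L\sigma^*)=o(e)$ for all these $v$. Thus $R$ is larger everywhere on $S_1$ than at $v_0$, and the convexity of $R$ finishes the proof. ∎

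### B. The volatility histogram

The sequence $\log^+(T/(1+k))$, $k\ge0$, is convex and eventually zero. It therefore equals $\sum_{j<T}d_j(j-k)_+$, where the $d_j\ge0$ are its second differences. One has $jd_j=1/j+O(j^{-2})$, except for the last term, which is $O(1)$. Each $(j-|k|)_+$ is the covariance of a moving sum of $j$ independent normals.

Grouping the values of $j$ gives, for any fixed $K$,

$$
\xi=\xi^{(1)}+\dots+\xi^{(K)} . \tag{6}
$$

These are independent stationary Gaussian sequences of variance $\Lambda^2/K+O(1)$, and $\xi^{(i)}$ is independent at distances of $T^{i/K}$ or more. Note also that w.h.p. $\max|\xi_\tau|\le2\lambda L$ and $\max|g_\tau|\le L$.

Counts like the following are known for other log-correlated fields [13]. The proof is Kistler's multiscale second moment argument [14].

**Lemma 2.** For fixed $0\le y<\sqrt2\lambda$,

$$\#\{\tau:\xi_\tau>yL\}=T^{1-y^2/2\lambda^2+o(1)} .$$

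Moreover, the empirical law of $(\xi_\tau/\Lambda,g_\tau)$ converges, with its second moments, to that of two independent standard normals.

*Proof.* The upper bound is Markov's inequality. For the lower bound, let $\vartheta=y^2/2\lambda^2\in(0,1)$. Count the days on which $\xi^{(i)}_\tau\ge yL/K$ for all $i<K$. Each condition has probability $T^{-\vartheta/K+o(1)}$, so the mean count is at least $T^{1-\vartheta+o(1)}$.

Days at distance $T^{(K-1)/K}$ or more are independent. For $0\le j\le K-2$, consider the pairs at distance in $[T^{j/K},T^{(j+1)/K})$, including the diagonal when $j=0$. Their first $j$ components are independent. Their contribution to the second moment, divided by the squared mean, is therefore at most

$$T^{-(1-\vartheta)(K-1-j)/K+o(1)}\to0 .$$

So the count concentrates. By independence and Markov's inequality, w.h.p. at least half of these days also have $\xi^{(K)}_\tau\ge-L/K$. Let $K\to\infty$ and use continuity in $y$.

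The last statement follows from Chebyshev's inequality, since correlations at distances above $T/L$ are at most $\log L/L$. ∎

We also need the local slope of the histogram. Fix $K>8/a$, and write $\bar\xi=\xi-\xi^{(1)}$ and $V=\operatorname{Var}\xi^{(1)}_\tau$. Given $\bar\xi$, the mean density of days at level $\xi=\ell$ is

$$n(\ell)=\sum_\tau V^{-1/2}\varphi\big((\ell-\bar\xi_\tau)/\sqrt V\big).$$

Fix $h\neq0$ and put $\Delta=|h|/\lceil L\rceil$. A *bin* $b$ is a cell

$$j\Delta\le\xi<(j+1)\Delta,\qquad e^{i\Delta}\le\pm g<e^{(i+1)\Delta},$$

with $|j\Delta|\le3\lambda L$ and $1/T\le e^{i\Delta}\le L$. Its *level* is $\ell_b=j\Delta$. There are $O(L^4)$ bins, and w.h.p. any day outside them has $|g_\tau|<2/T$.

Let $\nu_b$ be the number of days in $b$, and $\mu_b$ its conditional mean given $\bar\xi$. Let $b'$ be the bin obtained from $b$ by lowering its level by $h$. Call a bin *heavy* if it contains at least $T^{a/2}$ days.

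**Lemma 3.**

* (i) Uniformly on compact subsets of $|y|<\sqrt2\lambda$, $\ n'(yL)/n(yL)\to-y/\lambda^2$.
* (ii) Uniformly for bounded $u$, $\ \Lambda n'(u\Lambda)/n(u\Lambda)\to-u$. Also $(\Lambda/T)\int_{|\ell|>U\Lambda}|n'|\to0$ when $T\to\infty$ and then $U\to\infty$.
* (iii) W.h.p., $|\nu_b-\mu_b|\le T^{1/K}\sqrt{\mu_b}$ for all bins. Consequently, if $b'$ is heavy and $\ell_b=yL$ with $y$ as in (i), then uniformly

$$
\nu_{b'}/\nu_b=e^{hy/\lambda^2+o(1)} . \tag{7}
$$

*Proof.* (i) We first show that $L^{-1}\log n(yL)\to1-y^2/2\lambda^2$. The upper bound follows from $En(\ell)=T\varphi(\ell/\Lambda)/\Lambda$.

For the lower bound take $y>0$; the case $y<0$ is symmetric. Lemma 2 and the conditional Markov inequality give $\int_{yL}^{(y+\varepsilon)L}n\ge T^{1-y^2/2\lambda^2-o(1)}$. On this interval $|n'/n|\le\max_\tau|\ell-\bar\xi_\tau|/V=O(1)$. Letting $\varepsilon\to0$ gives the claim.

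Now $\log n(\ell)+\ell^2/2V$ is convex, and $L/V\to K/\lambda^2$. When convex functions converge pointwise on a dense set to a differentiable function, their derivatives converge locally uniformly. Applying this along almost surely convergent subsequences gives (i).

(ii) As in Lemma 2, the empirical law of $\bar\xi_\tau/\Lambda$ converges to $\mathcal N(0,1-1/K)$. After convolution with a Gaussian whose variance tends to $1/K$, the density $\Lambda n(u\Lambda)/T$ and its derivative converge locally uniformly to $\varphi$ and $\varphi'$. By the Cauchy–Schwarz inequality,

$$E\int_{|\ell|>U\Lambda}|n'|\le \frac TV\,E\big[|\xi^{(1)}_1|\,1_{|\xi_1|>U\Lambda}\big]\le T\sqrt{2H(U)/V},$$

which gives the tail statement.

(iii) Given $\bar\xi$, the variance of $\nu_b$ is at most $3T^{1/K}\mu_b$. Apply Chebyshev's inequality and a union bound. If $b'$ is heavy, then $\mu_{b'}\ge T^{a/2}/2$, and by (i) $\mu_{b'}/\mu_b=e^{hy/\lambda^2+o(1)}$. Both counts then have relative error $O(T^{-a/8})$. ∎

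### C. Transport along the volatility axis

Let $\mathcal B$ be the set of bins with level in a given subinterval of $[-y_1L,y_1L]$, where $y_1<\sqrt2\lambda$. Let $D$ be the set of days in the bins $b'$, for $b\in\mathcal B$.

Given $t\in[0,1]^T$, let $\bar t_b$ and $\bar c_b$ be the means of $t_\tau$ and $c_\tau$ over $b$. Define $t'$ on $D$ by setting $t'=\bar t_b$ on $b'$ if $b'$ is heavy, and $t'=0$ otherwise. Write $\sum^*$ for the sum over the $b\in\mathcal B$ with $b'$ heavy.

**Lemma 4.** W.h.p., for every $t$, the cost of $t'$ on $D$ is at most

$$
e^{2\Delta}{\sum}^*\nu_{b'}\bar c_b+T^{a/2+o(1)} . \tag{8}
$$

If $\nu_{b'}\le\theta\nu_b$ for all the terms of this sum, with $\theta$ fixed, then

$$
J(t'\zeta1_D)\le(1+o(1))\,e^{-h}\max(1,\theta)\,J(t\zeta). \tag{9}
$$

If $J$ has index $\alpha$ and $\mathcal B$ contains $o(T)$ days, then $\max(1,\theta)$ may be replaced by $\theta^\alpha$.

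*Proof.* Within a bin, $g^2$ varies by a factor of at most $e^{2\Delta}$. Jensen's inequality then gives the first term of (8). The bins that are not heavy hold $T^{a/2+o(1)}$ days in all, each of cost at most $L^2$.

Let $\zeta_b$ be the value of $\sigma g$ of least modulus in the cell $b$. Let $Z$ equal $\bar t_b\zeta_b$ on the days of each $b\in\mathcal B$, and $0$ elsewhere. Shrinking each $\zeta_\tau$ to $\zeta_b$ and using (P1) gives $J(Z)\le J(t\zeta)$.

On a heavy $b'$, the entries of $t'\zeta$ have the sign of $\zeta_b$ and modulus at most $e^{2\Delta-h}\bar t_b|\zeta_b|$. There are at most $\theta\nu_b$ of them. Apply (P3). ∎

## IV. Portfolios of size $T^a$

### A. The minimization problem

Let $0<a<1$. By Lemma 2, the $N$-th largest log-volatility is close to $y_aL$, where $y_a=\lambda^2\kappa$. Near that level the histogram of $\sigma$ has a Pareto tail of exponent $\kappa$.

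Heuristically, a budget $m$ suppresses about $m$ days and leaves comparably many entries of size proportional to $m^{-1/\kappa}$. This suggests $F(m)\propto m^{\alpha-1/\kappa}$ as long as the exponent is negative. To prove it, we first identify the days that matter.

Set $(\alpha_-,\alpha_+)=(\alpha,\alpha)$ if $J$ has index $\alpha$. For an arbitrary gauge set $(\alpha_-,\alpha_+)=(0,1)$. Define

$$
\kappa_*=\min(\kappa,1/\alpha_+),\qquad y_*=\lambda^2\kappa_*,\qquad \gamma_-=\Big(\frac1\kappa-\alpha_+\Big)_+,\qquad\gamma_+=\frac{1-\alpha_-\kappa_*}{\kappa}.
$$

In the first case $\gamma_-=\gamma_+=(1/\kappa-\alpha)_+$.

**Lemma 5.** Let $m=xN$ with $x>0$ fixed, let $t$ be optimal in (4), and fix $0<\varepsilon<y_*$. Then $F(m)\ge T^{c_0}$ w.h.p. for some $c_0>0$, and

$$
J\big(\zeta1_{\xi\le(y_*-\varepsilon)L}\big)=o(F(m)),\qquad J\big((1-t)\zeta1_{\xi\le(y_a-\varepsilon)L}\big)=o(F(m)). \tag{10}
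$$

*Proof.* Let $\psi(u)=J(1_E)+J(-1_E)$, where $P(E)=u$, and put $\psi(u)=\psi(1)$ for $u>1$. A variable bounded by $1$ and supported on probability $u$ has $J\le\psi(u)$.

By (P2), $\theta\psi(u)\le\psi(\theta u)\le\psi(u)$ for $\theta\le1$. If $J$ has index $\alpha$, then $\psi(u)=u^{\alpha+o(1)}$ as $u\to0$. Put

$$W(y)=T^y\,\psi(T^{-y^2/2\lambda^2}),\qquad \overline W=\max_{0\le y\le y_a}W(y).$$

The function $L^{-1}\log W$ is Lipschitz on $[0,y_a]$, uniformly in $T$.

Fix $y\in(0,y_a)$. By Lemma 2 and the independence of $g$, there are $T^{1-y^2/2\lambda^2+o(1)}\gg N$ days with $\xi>yL$ and $g\ge1$. The same holds with $g\le-1$. At most $4m$ of these days can have $t<1/2$. Hence $F(m)\ge T^{-o(1)}W(y)$, and a finite grid of values of $y$ gives

$$
F(m)\ge T^{-o(1)}\overline W . \tag{11}
$$

Since $W(y)\ge\psi(1)T^{y-y^2/2\lambda^2}$, this proves the first claim.

Next suppose that $|z_\tau|\le\sigma_\tau$, and that $z$ vanishes where $\xi>y_1L$, with $0<y_1\le y_a$. Split the days into those with $\xi\le0$ and finitely many thin slices of $\xi/L$. Subadditivity and Lemma 2 give

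$$
J(z)\le T^{o(1)}\max_{0\le y\le y_1}W(y). \tag{12}
$$

For $0\le y\le y_*-\varepsilon$, the inequality $\alpha_+y_*\le\lambda^2$ yields

$$
\frac1L\log\frac{W(y_*)}{W(y)}\ge(y_*-y)\Big(1-\frac{\alpha_+(y+y_*)}{2\lambda^2}\Big)-o(1)\ge\frac{\varepsilon^2}{2y_*}-o(1).
$$

Together with (11), (12) and $|g_\tau|\le L$, this proves the first part of (10).

For the second part, the days with $(1-t)|g|\le T^{-\varepsilon/4}$ contribute at most $T^{-\varepsilon/4+o(1)}\overline W$, by (12). There are at most $mT^{\varepsilon/2}$ other days. They contribute at most

$$LT^{y_a-\varepsilon}\,\psi\big(T^{a-1+\varepsilon/2+o(1)}\big)\le T^{-\varepsilon/2+o(1)}W(y_a).$$

Both terms are $o(F(m))$ by (11). ∎

### B. The scaling solution

**Proposition 1.** For fixed $0<x<x'$,

$$
(x'/x)^{-\gamma_+}-o(1)\le \frac{F(x'N)}{F(xN)}\le(x'/x)^{-\gamma_-}+o(1).
$$

*Proof.* Let $x\neq x'$ be positive numbers in either order. Take $t$ optimal for $m=xN$, and fix a small $\varepsilon$. Reset $t$ to $1$ on the days with $\xi\le(y_a-\varepsilon)L$. This does not raise the cost, and by (10) it changes $J(t\zeta)$ by $o(F(m))$.

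Apply Lemma 4 to the levels between $(y_*-\varepsilon)L$ and $(y_a+\varepsilon)L$. Extend $t'$ by $1$ on the binned days below $D$, and by $0$ on all the other days outside $D$. The days below $D$ contribute $o(F(m))$ to $J$, by (10) with $\varepsilon/2$. The other days outside $D$ cost $o(N)$, by Lemma 2.

Only bins with $\ell_b/L=y_a+O(\varepsilon)$ have $\bar c_b\ne0$. By (7) and (8), the cost of $t'$ is at most

$$e^{\kappa h+O(\varepsilon)}m+o(N).$$

Again by (7), in (9) we may take $\theta=e^{\kappa h+O(\varepsilon)}$ if $h>0$, and $\theta=e^{\kappa_*h+O(\varepsilon)}$ if $h<0$. The bins of $\mathcal B$ contain $o(T)$ days, because $y_*>\varepsilon$. Therefore

$$
\frac{J(t'\zeta)}{F(m)}\le e^{O(\varepsilon)}\times\begin{cases}e^{-(1-\alpha_+\kappa)h},&h>0,\\ e^{-(1-\alpha_-\kappa_*)h},&h<0.\end{cases}
$$

Choose $h$ with $e^{\kappa h}x$ slightly below $x'$. For small $\varepsilon$, the vector $t'$ is then feasible for the budget $x'N$. Let $\varepsilon\to0$, and then let $e^{\kappa h}x\uparrow x'$.

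For $x'>x$, this and the monotonicity of $F$ give the upper bound. For $x'<x$, it gives the lower bound with the roles of $x$ and $x'$ exchanged. ∎

### C. Results

**Theorem 1.** Let $\log N/\log T\to a\in(0,1)$, and let $R$ be admissible. W.h.p. the empirical problem has minimizers, and all of them satisfy

$$
1+2\Big(\frac1\kappa-1\Big)_+-o(1)\ \le\ q^2\ \le\ 1+\frac2\kappa+o(1). \tag{13}
$$

If the gauge of $R$ has index $\alpha$, then $q^2\to1+2(1/\kappa-\alpha)_+$.

*Proof.* For fixed $s_0,s_1>0$, condition (a) of Lemma 1 follows from Proposition 1 and the monotonicity of $F$. Condition (c) follows from Lemma 5, since $\sigma^*\le T^{o(1)}$ by Lemma 2.

Put $x=s^2/(1+s^2)$, so that $q=(1-x)^{-1/2}$. The function $x^{-\gamma}(1-x)^{-1/2}$ decreases strictly for $s^2<2\gamma$ and increases strictly for $s^2>2\gamma$. By Proposition 1, condition (b) therefore holds whenever

$$2\gamma_+<s_0^2<s_1^2\qquad\text{or}\qquad s_1^2<s_0^2<2\gamma_- .$$

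Lemma 1 gives $2\gamma_--o(1)\le|v|^2\le2\gamma_++o(1)$. The two choices of $(\alpha_-,\alpha_+)$ give the two statements. ∎

With $B=\lambda\sqrt{2/(1-a)}$, the standard cases are as follows.

| Risk measure | $\alpha$ | Limit of $q^2$ | $q\to1$ if and only if |
|---|---|---|---|
| AD, and ES at any fixed level | $1$ | $\max(1,B-1)$ | $a\le1-\lambda^2/2$ |
| Variance, semivariance | $1/2$ | $\max(1,B)$ | $a\le1-2\lambda^2$ |
| $L^p$ norm | $1/p$ | $\max(1,B+1-2/p)$ | $a\le1-p^2\lambda^2/2$ |
| Max-loss | $0$ | $B+1$ | never |

Both ends of (13) are attained. No admissible risk measure does better than AD or ES, and none does worse than max-loss. In particular, none recovers the optimal portfolio when $a>1-\lambda^2/2$.

For example, take $\lambda^2=0.4$, one of the values used in [1], and $N=T^{0.8}$. Then $q^2$ tends to $1$ for AD and ES, to $2$ for the variance and to $3$ for max-loss.

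The threshold $1-p^2\lambda^2/2$ is the dimension of the set that carries the multiplicative chaos $\sigma^p$ [15]. Beyond it the error neither vanishes nor diverges, but settles at the finite value (1).

## V. Portfolios of size proportional to $T$

### A. The minimization problem

Now let $N/T\to r$, as in [1]. Call a day *exposed* if $J(\operatorname{sign}g_\tau)>0$. The other days do not contribute to $J(t\zeta)$.

Set $\chi=1$ if $J(1)$ and $J(-1)$ are both positive (a two-sided measure), and $\chi=1/2$ otherwise. Assume $0<r<\chi\delta$, and define $u_r$ and $A$ by

$$\chi H(u_r)=r,\qquad A=\frac{r}{\chi\varphi(u_r)} .$$

**Lemma 6.** If $m=N+o(N)$, then $\log F(m)=(u_r+o(1))\Lambda$. Moreover, an optimal $t$ satisfies

$$\sum_\tau|c_\tau-g_\tau^21_E(\tau)|=o(T),$$

where $E$ is the set of exposed days with $\xi_\tau>u_r\Lambda$.

*Proof.* For $u>u_r$, put $t=0$ on the exposed days with $\xi>u\Lambda$, and $t=1$ elsewhere. By Lemma 2 this costs $\chi H(u)T+o(T)<m$. Hence $F(m)=O(Le^{u\Lambda})$.

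Conversely, (P1) gives $\sum_{\rm exposed}t_\tau|\zeta_\tau|=O(TF(m))$ for an optimal $t$. Suppose that $F(m)\le e^{(u-\varepsilon)\Lambda}$ for some $u$ and some $\varepsilon>0$. On the exposed days with $\xi>u\Lambda$ we then have

$$\sum t_\tau g_\tau^2=O(TLe^{-\varepsilon\Lambda})=o(T).$$

These days thus carry a cost $\sum g_\tau^2-o(T)=\chi H(u)T+o(T)$.

For $u<u_r$ this exceeds the budget, which proves the lower bound on $F$. As $u\downarrow u_r$, these days use all of the budget but $o(T)$. Since $c_\tau\le g_\tau^2$, the last claim follows. ∎

### B. The scaling solution

**Proposition 2.** For fixed real $x$ and $x'$,

$$
\frac{F(N(1-x'/\Lambda))}{F(N(1-x/\Lambda))}\longrightarrow e^{A(x'-x)} .
$$

*Proof.* Take $t$ optimal for $m=N(1-x/\Lambda)$. Apply Lemma 4 to the levels in $[-\varepsilon L,\varepsilon L]$, and put $t'=0$ outside $D$. By Lemma 2 and symmetry, the days outside $D$ cost $o(T/\Lambda)$. By (7) and (9),

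$$J(t'\zeta)\le e^{-h+O(\varepsilon)}F(m).$$

In (8) we have $e^{2\Delta}=1+o(1/\Lambda)$ and $\sum^*\nu_b\bar c_b\le m$. By Lemma 3(iii), the cost of $t'$ is thus at most

$$m+{\sum}^*(\mu_{b'}-\mu_b)\bar c_b+o(T/\Lambda).$$

On each bin, $\bar c_b\le e^{2\Delta}g^2$. The bins with $|\ell_b|>U\Lambda$ therefore contribute $O\big(\int_{|\ell|>(U-1)\Lambda}|n'|\big)$. By Lemma 3(ii), this is an arbitrarily small multiple of $T/\Lambda$ when $U$ is large.

For the other bins, Lemma 3(ii) gives

$$\mu_{b'}-\mu_b=\mu_b\big(h\ell_b/\Lambda^2+o(1/\Lambda)\big).$$

Replacing $\mu_b$ by $\nu_b$, and restoring the terms with $b'$ not heavy, changes the sum by $O(T^{3/4})$. By Lemmas 2 and 6, these bins contribute

$$
\frac h\Lambda\sum_{|\xi_\tau|\le U\Lambda}c_\tau\frac{\xi_\tau}{\Lambda}+o\Big(\frac T\Lambda\Big)=\frac{hT}\Lambda\,\chi\int_{u_r}^Uu\varphi(u)\,du+o\Big(\frac T\Lambda\Big).
$$

Letting $U\to\infty$, the cost of $t'$ is at most $m+(h\chi\varphi(u_r)+o(1))T/\Lambda$.

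So $t'$ is feasible for the budget $N(1-x'/\Lambda)$ whenever $h<A(x-x')$. Letting $\varepsilon\to0$ and $h\uparrow A(x-x')$ bounds the ratio above by $e^{A(x'-x)}+o(1)$. Exchanging $x$ and $x'$ gives the matching lower bound. ∎

### C. Results

**Theorem 2.** Let $R$ be admissible, and let $N/T\to r\in(0,\chi\delta)$. W.h.p. minimizers exist, and all of them satisfy

$$
\frac{q^2}{\lambda\sqrt{\log T}}\longrightarrow\frac{2r/\chi}{\varphi\big(H^{-1}(r/\chi)\big)} . \tag{14}
$$

*Proof.* Apply Lemma 1 with $q_i^2=\Lambda/x_i$, so that $m_i=N(1-x_i/\Lambda)$.

Condition (a) follows from Proposition 2 and monotonicity, since $N^{3/4}=o(N/\Lambda)$.

For (c), take $r/\chi<\delta'<\delta$. By Lemma 2, $\Lambda^{-1}\log\sigma^*\to H^{-1}(\delta')<u_r$, and Lemma 6 applies.

By Proposition 2, the ratio in (b) is asymptotically the ratio of the values of $x^{-1/2}e^{Ax}$ at $x_1$ and $x_0$. This function has its unique minimum at $1/(2A)$. Take $x_0=1/(2A)$ and $x_1$ arbitrarily close to it on either side. Then $q^2/\Lambda\to2A$, which is (14). ∎

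No index is assumed here. To leading order, AD, the variance and every other two-sided gauge have the same error. A one-sided measure behaves like a two-sided one with twice as many assets.

We can now determine the limit of the ES phase diagram computed in [1].

**Theorem 3.** Let $N/T\to r\in(0,1)$, and fix $\beta\in(0,1)$ and $\lambda>0$. If $r<\beta/2$, then w.h.p. ES has a minimizer. If $r>\beta/2$, then w.h.p. it is unbounded below.

*Proof.* The first statement is Theorem 2 with $\chi=1/2$ and $\delta=\beta$.

For the second, choose $\beta<\beta'<\min(2r,1)$. Then choose $c>0$ so small that $\beta'E(g_1+c)_+^2<r$; this is Gardner's capacity condition [16]. Let $P$ be the set of the $\lceil\beta'T\rceil$ most volatile days.

Apply (5) to the rows in $P$, with $g$ omitted, $S$ the unit ball, and the set $\{p\le-c\}$ in place of $e\mathcal K$. W.h.p. the distance from $g'$ to this set is less than $|g''|$, so $M'=0$. Hence w.h.p. some $v$ with $|v|\le1$ has $(Gv)_\tau\le-c$ for all $\tau\in P$.

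Let $z=\sigma Gv$, and let $\sigma_P$ be the least volatility in $P$. The limiting law of $\xi/\Lambda$ is continuous, so $\sum_{\tau\notin P}\sigma_\tau^2=o(T)\sigma_P^2$. The Cauchy–Schwarz inequality then gives $\sum_{\tau\notin P}|z_\tau|=o(T)\sigma_P$. Evaluating the variational formula for ES [17] at the threshold $-c\sigma_P$, we obtain

$$
\mathrm{ES}(z)\le-c\sigma_P+\frac{1}{(1-\beta)T}\sum_\tau(z_\tau+c\sigma_P)_+\le c\sigma_P\Big(-1+\frac{1-\beta'}{1-\beta}+o(1)\Big)<0 .
$$

By subadditivity, the ES of the portfolio $sv$ tends to $-\infty$ as $s\to\infty$. ∎

The dependence on $\lambda$ of the curves in [1] is thus a finite-$T$ effect. For every $\lambda>0$, the boundary approaches the same straight line, which ends at the max-loss value $1/2$.

## VI. Conclusions

Multifractal volatility limits the useful size of a portfolio to a power of the sample length. The exponent is $1-\lambda^2/2$ for AD and ES, and $1-2\lambda^2$ for the variance. No admissible risk measure improves on the first value. Beyond these thresholds the error is given by (1). When $N$ becomes proportional to $T$, the error diverges and the index of the risk measure drops out at leading order.

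These statements concern minimization on the raw returns. If the $\sigma_\tau$ were known, dividing by them would restore the Gaussian problem. Formula (1) therefore measures the price of not correcting for the volatility.

The natural large parameter is $\log T$, so convergence should be slow, and we claim no numerical accuracy at $T\sim10^3$. We have not treated $N=T^{o(1)}$, the crossover between Sections IV and V, or cutoffs shorter than the sample. Risk measures that reward extreme gains also fall outside our class.

## References

1. S. Ciliberti and M. Mézard, *Risk minimization through portfolio replication*, Eur. Phys. J. B **57**, 175 (2007); arXiv:physics/0608035.
2. I. Kondor, S. Pafka and G. Nagy, *Noise sensitivity of portfolio selection under various risk measures*, J. Banking Finance **31**, 1545 (2007).
3. S. Ciliberti, I. Kondor and M. Mézard, *On the feasibility of portfolio optimization under expected shortfall*, arXiv:physics/0606015.
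4. F. Caccioli, I. Kondor and G. Papp, *Portfolio optimization under expected shortfall: contour maps of estimation error*, arXiv:1510.04943.
5. J.-F. Muzy, J. Delour and E. Bacry, Eur. Phys. J. B **17**, 537 (2000).
6. N. El Karoui, Ann. Statist. **38**, 3487 (2010); SIAM J. Financial Math. **4**, 737 (2013).
7. U. Adomaityte, L. Defilippis, B. Loureiro and G. Sicuro, *High-dimensional robust regression under heavy-tailed data: asymptotics and universality*, arXiv:2309.16476.
8. K. Zhou and M. Yuan, *Efficient and adaptive estimation of portfolio weights with spectral risk measures*, arXiv:2609.31994.
9. X. Fonseca, *Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios*, arXiv:2606.27462.
10. N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran, *Benign, tempered, or catastrophic: a taxonomy of overfitting*, arXiv:2207.06569.
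11. D. W. Boyd, Canad. J. Math. **21**, 1245 (1969).
12. Y. Gordon, Lecture Notes in Math. **1317**, 84 (1988); C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proc. COLT (2015); see also arXiv:1408.4837.
13. O. Daviaud, Ann. Probab. **34**, 962 (2006); L.-P. Arguin and O. Zindy, Ann. Appl. Probab. **24**, 1446 (2014).
14. N. Kistler, *Derrida's random energy models*, Lecture Notes in Math. **2143** (2015).
15. R. Rhodes and V. Vargas, *Gaussian multiplicative chaos and applications: a review*, arXiv:1305.6221.
16. E. Gardner, J. Phys. A **21**, 257 (1988).
17. R. T. Rockafellar and S. Uryasev, J. Risk **2**(3), 21 (2000).
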